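# Reinforcement Learning with Ill Posed Observations: Minimax Rates for Every Modulus of Observability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial sample guarantees for revealing partially observable Markov decision processes (POMDPs) require the observation operator to have a bounded inverse. Common sensors, such as additive noise, violate this requirement. They determine the hidden law only up to a nonlinear modulus of continuity, and an episode chains many such inverse problems. We determine the minimax rate of learning for every sequence of moduli, up to factors polynomial in the horizon, the rank, and the entropy of the model class. The rate is the output of an explicit scalar recursion, which shows that ill posedness does not compound. Under a Hölder modulus with exponent $\kappa$ and with $A$ actions, the sample complexity is $\epsilon^{-2}\{\log(1/\epsilon)\}^{\gamma}$, with the exact exponent $\gamma=\log A/\log\{1/(1-\kappa)\}$. Any modulus that vanishes at zero, however slowly, gives $\epsilon^{-2-o(1)}$. A linear modulus is necessary for $\epsilon^{-2}$.

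## 1 Introduction and related work

In a POMDP, an agent controls a hidden state and sees only noisy measurements of it. Without further structure, learning a good policy takes a number of episodes exponential in the horizon $H$ (Krishnamurthy et al., 2016). The main route to polynomial guarantees is a *revealing* condition: two hidden laws at distance $u$ must produce observation laws at distance at least $\alpha u$ (Jin et al., 2020; Liu et al., 2022; Golowich et al., 2022). The resulting bounds grow with $1/\alpha$, which is unavoidable if $\alpha$ is all that we know (Liu et al., 2022; Chen et al., 2023b).

The revealing condition says that recovering the hidden law is a well posed inverse problem. For a state measured with additive noise, it is not. The constant $\alpha$ is zero on a continuum of states, and arbitrarily small on a finite set of nearby states. What survives is conditional stability: if the dynamics are regular, an observable error $t$ implies a hidden error of at most $\omega(t)$. The modulus $\omega$ may be $t^\kappa$, or even a negative power of $\log(1/t)$. An episode contains $H$ of these problems, each taking the output of the last as its input, so solving them one at a time suggests the exponent $\kappa^H$. We ask which moduli permit learning with polynomially many episodes, and at what rate.

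**Contributions.** Our primary contribution is to answer this question for every modulus. We give a scalar recursion whose output bounds the minimax risk from above (Theorem 1) and from below (Theorem 2). The modulus may change from step to step, and it may be vacuous at some steps. The bounds agree up to a polynomial in the horizon $H$, the rank $d$ of the dynamics, and the entropy $M$ of the model class. With $A$ actions, and up to such factors, the number of episodes needed for accuracy $\epsilon$ is as follows.

| Modulus near zero | Episodes, necessary and sufficient |
|---|---|
| $Ct$ (previously known) | $\epsilon^{-2}$ |
| $(Ct)^\kappa$ | $\epsilon^{-2}\{\log(1/\epsilon)\}^{\log A/\log\{1/(1-\kappa)\}}$ |
| $\{\log(1/t)\}^{-q}$ | $\epsilon^{-2}\exp\left[\left\{\frac{\log A}{q}+o(1)\right\}\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\right]$ |
| any $\omega$ with $\omega(0)=0$ | $\epsilon^{-2-o(1)}$ |

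Control is therefore much easier than deconvolution, where Gaussian noise forces logarithmic rates (Fan, 1991).

Our secondary contribution is a method of analysis that never inverts the observation operator. Previous analyses compare two models through their observable operators, which are built from a bounded linear inverse. We compare them through a penalized fit of all future windows at once. Its weights are the derivatives of the recursion, which is why the upper bound matches the lower bound.

**Related work.** The closest results are those of Chen et al. (2023a) and Liu et al. (2023), on stable or well conditioned predictive state representations. See also Uehara et al. (2022), Wang et al. (2022), and Zhan et al. (2023). For rank $d$ POMDPs whose observation operator has a linear inverse of norm $\nu$, Chen et al. (2023a) need $\tilde O(dAH^2M\nu^2/\epsilon^2)$ episodes. Theorem 1 recovers this bound for a linear modulus. We know of no earlier bound polynomial in $H$ for the other rows of the table.

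A second literature uses filter stability to justify policies with a finite window, at a cost exponential in the window length (Golowich et al., 2022; Kara and Yüksel, 2022; Anjarlekar et al., 2025). Qualitative observability and detectability conditions appear in van Handel (2009), who studies asymptotic filtering in a known model. Lee et al. (2023) avoid observability by showing the learner the hidden states in hindsight.

Several ingredients come from earlier work. Meza and Singh (2025) limit compounding between two nested inverse problems by dominating one operator by another, up to a tolerance, and by fitting both equations jointly. Assumption 1 is a nonlinear, total variation counterpart of their relative well posedness. Moduli of continuity describe minimax rates in Donoho and Liu (1991). Our learner is a version of estimation-to-decisions (Foster et al., 2021; Chen et al., 2022). Our lower bound modifies the standard combination lock.

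**Structure.** Section 2 defines the modulus and gives examples. Section 3 states the learner. Section 4 gives the matching bounds, and Section 5 evaluates them. Section 6 discusses limitations. All proofs are in the appendices.

## 2 Examples in partially observed control

At step $h\in\{1,\dots,H\}$, the agent chooses $a_h$ from a set $\mathcal A$ of $A\ge2$ actions. The model $\theta$ then draws an observation and a hidden state,
$$(o_h,s_h)\sim K_h(\cdot\mid s_{h-1},a_h).$$
The spaces $\mathcal O$ and $\mathcal S_h$ are standard Borel, and all kernels have densities with respect to fixed $\sigma$-finite measures. Without loss of generality, $\mathcal S_0$ and $\mathcal S_H$ are singletons. A policy $\pi$ chooses $a_h$ from the history $\tau_{h-1}=(a_1,o_1,\dots,a_{h-1},o_{h-1})$. We write $P_\theta^\pi$ for the density of $\tau_H$ and $\|\cdot\|$ for the $\mathbb L_1$ norm.

The learner plays $N$ episodes in an unknown model $\theta_0$ from a known class $\Theta$. A reward is a known function of $\tau_H$ with values in $[0,1]$. The suboptimality of a policy is its shortfall in expected reward against the best history dependent policy. Define
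$$D(\theta,\theta')=\max_\pi\|P_\theta^\pi-P_{\theta'}^\pi\|.$$
For every reward, an optimal policy of an estimate $\hat\theta$ has suboptimality at most $D(\hat\theta,\theta_0)$.

For a signed density $x$ on $\mathcal S_{h-1}\times\mathcal A$, let $K_hx$ be the induced signed density of $(o_h,s_h)$. Let $O_hx$ be its marginal on $o_h$. Thus $K_hx$ is the part of the discrepancy $x$ that persists, and $O_hx$ is the part that is seen.

A *modulus* is a continuous, concave, nondecreasing $\omega:[0,\infty)\to[0,1]$ with $\omega(1)=1$. Every modulus satisfies $\omega(t)\ge\min(t,1)$. We say that step $h$ *has modulus* $\omega$ if
$$\|K_hx\|\le\omega(\|O_hx\|)\quad\text{whenever }\|x\|=1. \tag{1}$$
Every step has the vacuous modulus $\omega\equiv1$. The last step has the modulus $\min(t,1)$.

In the usual formulation, $s_h\sim T_h(\cdot\mid s_{h-1},a_h)$ and then $o_h\sim E_h(\cdot\mid s_h)$. In that case $\|K_hx\|=\|T_hx\|$ and $O_hx=E_hT_hx$.

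**Example 1** (Revealing POMDP). If $\|E_hy\|\ge\alpha\|y\|$ on the range of $T_h$, then step $h$ has modulus $\min(1,t/\alpha)$.

**Example 2** (Smooth transitions, Laplace noise). Let $s_h\in\mathbb R$, and let $o_h$ equal $s_h$ plus Laplace noise of scale $\sigma$. Suppose that $\|T_h(\cdot+v\mid s,a)-T_h(\cdot\mid s,a)\|\le L|v|$ for all $(s,a,v)$. The dependence on $(s,a)$ is unrestricted. No positive $\alpha$ works for this class, even at rank two, because two transition densities may differ by a rapid oscillation.

**Proposition 1** (Hölder modulus). In Example 2, every step has modulus $\min\{1,(2+\sigma L)t^{1/3}\}$.

**Example 3** (Finitely many states without separation). At each step there are $S$ hidden states, at unknown locations in $[0,1]^p$. A state at location $z$ emits from a known sensor $E(\cdot\mid z)$. After the next action $a$, it moves according to an unknown law $T_h(\cdot\mid z,a)$. Both $E$ and $T_h$ are $L$-Lipschitz in $z$ for the norm $\|\cdot\|$. The sensor is injective on signed measures, as Gaussian noise is. Locations may be arbitrarily close, so $\alpha$ may be arbitrarily small.

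**Proposition 2** (Injectivity gives a modulus). Example 3 has a representation in which each $K_h$ has rank at most $S$, and every step has a modulus $\omega$ with $\omega(0)=0$. The modulus depends only on $(E,L,A,p)$, and in particular not on $S$ or $H$.

## 3 A learner over general model classes

Let $\Theta_N\subset\Theta$ be a finite net, specified below. For $\theta,\theta'\in\Theta_N$, let $\pi_{\theta\theta'}$ be a policy that attains $D(\theta,\theta')$. For $0\le h\le H$, let $\pi^{(h)}$ follow $\pi$ for the first $h$ actions and play uniformly afterwards. Let $\Pi$ be the finite set of all policies $\pi_{\theta\theta'}^{(h)}$. Write $\mathrm{hel}^2(P,Q)=\int(\sqrt P-\sqrt Q)^2$.

**Algorithm 1** (Estimation-to-decisions). Given $\Gamma>0$, let $\nu_1$ be uniform on $\Theta_N$. For $n=1,\dots,N$:

1. Choose distributions $p_n$ on $\Pi$ and $q_n$ on $\Theta_N$ to minimize
$$\max_{\theta\in\Theta_N}\left\{\mathbb E_{\theta'\sim q_n}D(\theta,\theta')-\Gamma\,\mathbb E_{\pi\sim p_n}\mathbb E_{\bar\theta\sim\nu_n}\mathrm{hel}^2(P_\theta^\pi,P_{\bar\theta}^\pi)\right\}.$$
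2. Play $\pi_n\sim p_n$, observe the trajectory $\tau^n$, and set $\nu_{n+1}(\theta)\propto\nu_n(\theta)\{P_\theta^{\pi_n}(\tau^n)\}^{1/2}$. If all weights vanish, keep $\nu_n$.

Return $\hat\theta$ drawn from $N^{-1}\sum_nq_n$.

The first step is a game. The adversary seeks a model that is far from our estimate, yet hard to distinguish from our current beliefs. We choose experiments that leave it no such model. The algorithm works only with laws of observed trajectories, and the moduli enter only through the scalar $\Gamma$.

## 4 Main result: Minimax rates

### 4.1 Upper bound

**New assumption: Modulus of observability.** We allow a different modulus at each step.

**Assumption 1** (Moduli). In every model of $\Theta$, step $h$ has modulus $\omega_h$, where $\omega_H(t)=\min(t,1)$.

**Familiar assumptions: Entropy and rank.** Conditions of the following kind are needed even when the state is observed.

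**Assumption 2** (Entropy). Every model of $\Theta$ is within $D$-distance $N^{-2}$ of a set $\Theta_N\subset\Theta$ with $\log|\Theta_N|\le M$, where $M\ge1$. We write $\delta_N=(M/N)^{1/2}$.

**Assumption 3** (Approximate rank). For every model and step, there is a subspace of $\mathbb L_1(\mathcal O\times\mathcal S_h)$, of dimension at most $d$, within distance $\delta_N$ of every density $K_h(\cdot\mid s,a)$. Here $d\geq1$.

The subspace may depend on the model. Assumption 3 covers finite state spaces and low rank transitions with unknown features.

**The recursion.** Fix a starting step $h$ and a noise level $\delta>0$. Set $u_{h-1}=1$ and, for $j=h,\dots,H$,
$$u_j=u_{j-1}\,\omega_j\!\left(\frac{r_j}{u_{j-1}}\right),\qquad r_j=A^{(j-h+1)/2}\delta. \tag{2}$$
Define $\mathrm{rate}_h(\delta)=u_H$ and $\mathrm{rate}(\delta)=\max_h\mathrm{rate}_h(\delta)$.

To interpret (2), note that $r_j$ is the smallest signal we can detect after dividing our episodes among all action sequences on steps $h$ through $j$. Then $u_j$ is the largest hidden discrepancy that can survive until step $j$ without being detected.

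**Theorem 1** (Bound for Algorithm 1). Suppose Assumptions 1, 2, and 3 hold. Set $\Gamma=12\sqrt d\,\delta_N^{-2}\sum_h\mathrm{rate}_h(\delta_N)$. Then for every $\theta_0\in\Theta$,
$$\mathbb E\,D(\hat\theta,\theta_0)\le68\sqrt d\sum_{h=1}^H\mathrm{rate}_h(\delta_N).$$

Theorem 1 is nonasymptotic, and it has no direct dependence on the sizes of the state and observation spaces. In Example 1, $\mathrm{rate}_h(\delta)\le\sqrt A\,\delta/\alpha$, so $O\{dAH^2M/(\alpha\epsilon)^2\}$ episodes suffice. Remark A.1 extends the theorem to sensors that need several steps to reveal the state.

**Remark 1** (Why ill posedness does not compound). Take $\omega(t)=t^\kappa$ and hold $r_j=r<1$ fixed. After $m$ steps, (2) gives $r^{1-(1-\kappa)^m}$. The quantity raised to the power $m$ is the loss $1-\kappa$, rather than the exponent $\kappa$. A discrepancy that stays hidden must shrink, and each further step gives it another chance to be seen.

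### 4.2 Lower bound

Every solution of the recursion is attained, up to a constant, by a small POMDP.

**Theorem 2** (Bound for every learner). Fix moduli $(\omega_j)$ and steps $h\le k\le H$. Let $r_h,\dots,r_k$ be any positive numbers with
$$r_j\ge\sqrt2\,r_{j-1}\quad(h<j\le k),\qquad N\sum_{j=h}^kr_j^2A^{-(j-h+1)}\le\frac1{400}.$$
Set $u_{h-1}=1$ and $u_j=u_{j-1}\omega_j(r_j/u_{j-1})$. There exist a reward and a class of at most $A^{k-h+1}$ POMDPs, with two states and two observations, that satisfies Assumption 1 and has the following property. After $N$ episodes, every learner has expected suboptimality at least $\min(r_k,u_{k-1})/512$ in some model of the class.

Let $\mathrm{risk}_N$ be the minimax expected suboptimality after $N$ episodes, maximized over rewards and over classes that satisfy Assumptions 1, 2, and 3.

**Corollary 1** (Minimax rate). For all moduli, all $H$ and $N$, all $d\ge2$, and all $M\ge\max(1,H\log A)$,
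$$\frac{\mathrm{rate}(N^{-1/2})}{2^{14}\sqrt H}\ \le\ \mathrm{risk}_N\ \le\ 68H\sqrt{dM}\;\mathrm{rate}(N^{-1/2}).$$

The ratio of the two sides does not depend on $N$ or on the moduli. The upper bound holds for all rewards simultaneously, while the lower bound holds for a single known reward.

## 5 The price of ill posedness

**Three thresholds.** Below, "poly" denotes a polynomial in $(H,d,M)$ that may depend on $\omega$, $A$, and $\xi$.

**Corollary 2** (Classification). Suppose $\omega_h=\omega$ for all $h<H$.

1. We have $\mathrm{risk}_N\le\mathrm{poly}\cdot N^{-1/2}$ if and only if $\omega(t)\le Ct$ for some $C$.
2. We have $\mathrm{risk}_N\le\mathrm{poly}\cdot N^{-1/2+\xi}$ for every $\xi>0$ if and only if $\omega(0)=0$.
3. We have $\mathrm{risk}_N\le\mathrm{poly}\cdot N^{-\xi}$ for some $\xi>0$ if and only if $\omega(0)<1$.

The first statement is a converse for the revealing literature: a linear modulus is exactly what the parametric rate requires. In particular, the other classes cannot be embedded in any class with sample complexity $\mathrm{poly}/\epsilon^2$. The second statement says that dropping linearity costs almost nothing.

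**Exact overheads.** We next compute that cost. We also allow most steps to be arbitrarily ill posed, provided that Hölder steps recur.

**Corollary 3** (Mildly ill posed observations). Fix $C\ge1$, $\kappa\in(0,1)$, and an integer $g\ge1$. For $h<H$, let $\omega_h(t)=\min\{1,(Ct)^\kappa\}$ if $g$ divides $h$, and let $\omega_h\equiv1$ otherwise. Put $b=1/(1-\kappa)$ and $\gamma=g\log A/\log b$. For $N\ge3$,
$$\mathrm{risk}_N\le185\,CA^{g/2}H\sqrt{\frac{dM(\log N)^\gamma}{N}}.$$
Conversely, there are $c>0$ and $N_0$, depending only on $(A,\kappa,g)$, such that
$$\mathrm{risk}_N\ge c\sqrt{\frac{(\log N)^\gamma}{N}}$$
whenever $N\ge N_0$, $d\ge2$, $H\ge g\log_b\log N$, and $M\ge\gamma\log\log N$.

At the smallest permitted $(H,d,M)$, the two bounds differ by a factor of order $(\log\log N)^{3/2}$. Hence the exponent $\gamma$ is exact. For low rank versions of Example 2, the upper bound holds with $\gamma=\log A/\log(3/2)$.

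**Corollary 4** (Severely ill posed observations). Suppose $\omega_h=\omega$ for $h<H$, where $\omega(t)\asymp\{\log(1/t)\}^{-q}$ as $t\downarrow0$ and $q>0$. Uniformly over $H\ge\log N$,
$$\mathrm{rate}(N^{-1/2})=N^{-1/2}\exp\left[\left\{\frac{\log A}{4q}+o(1)\right\}\frac{\log N}{\log\log N}\right].$$

**Learning without separation.** Finally, we return to Example 3. Liu et al. (2023) allow Gaussian observation noise, with bounds that depend on the observability constant. Lipschitz dynamics remove that dependence.

**Corollary 5** (Any injective sensor). In Example 3, for every $\xi>0$ and $\epsilon\in(0,1)$, Algorithm 1 attains $\mathbb E\,D(\hat\theta,\theta_0)\le\epsilon$ with $C(H^3S^3/\epsilon^2)^{1+\xi}$ episodes. The constant $C$ depends only on $(E,L,A,p,\xi)$.

## 6 Discussion

The statistical cost of ill posed observations in episodic reinforcement learning is described by one recursion. It balances the decay of hidden discrepancies against the cost of looking further ahead. Whenever the modulus vanishes at zero, the balance is nearly parametric.

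Our results have limits. We do not determine the optimal polynomial in $(H,d,M)$. The guarantees concern sample complexity with finitely many actions, rather than regret. Like other learners for general model classes, Algorithm 1 is not computationally efficient.

## A Proof of Theorem 1

Write $\delta=\delta_N$, $\mathrm{rate}_h=\mathrm{rate}_h(\delta)$, and $\varrho=\sum_{h=1}^H\mathrm{rate}_h$. We may assume $\delta\le1$, since otherwise $\mathrm{rate}_H=1$, while $D\le2$. We add a step $0$ at which $o_0$ and $s_0$ each take a single value.

### A.1 Windows

For $0\le h\le j\le H$, a *window* is a sequence $(o_h,a_{h+1},o_{h+1},\dots,a_j,o_j)$. For a signed density $y$ of $(o_h,s_h)$, define a function of the window by
$$G_{h,j}y=\int y(o_h,s_h)\prod_{i=h+1}^jK_i(o_i,s_i\mid s_{i-1},a_i)\,\mathrm ds_h\cdots\mathrm ds_j.$$
For a function $f$ of the window, let $\|f\|_{h,j}=\max_\pi\int\pi|f|$. Here $\pi$ is the product of the action probabilities within the window, and the integral includes a sum over actions. Backward induction shows that a deterministic policy attains the maximum.

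Let $1_a$ denote the point mass at the action $a$. The definitions give $\|G_{h,j}y\|_{h,j}\le\|y\|$ and, for $h<j$,
$$\|f\|_{h,j}=\int\max_a\|f(o_h,a,\cdot)\|_{h+1,j}\,\mathrm do_h, \tag{3}$$
$$(G_{h,j}y)(o_h,a,\cdot)=G_{h+1,j}K_{h+1}\{y(o_h,\cdot)\otimes1_a\}. \tag{4}$$

**Lemma A.1** (From one step to many). For each $1\le h\le H$, there are nonnegative numbers $\lambda_h$ and $(W_{h,j})_{j\ge h}$, common to all models, such that for all $x$,
$$\|G_{h,H}K_hx\|_{h,H}\le\lambda_h\|x\|+\sum_{j=h}^HW_{h,j}\|G_{h,j}K_hx\|_{h,j},$$
and
$$\lambda_h+\delta\sum_{j=h}^HW_{h,j}A^{(j-h+1)/2}\le\mathrm{rate}_h.$$

*Proof.* Take $(r_j,u_j)$ from (2). Let $t\mapsto\eta_j+w_jt$ be a supporting line of $\omega_j$ at $r_j/u_{j-1}>0$. Both coefficients are nonnegative. By (1) and (2), for all $x'$,
$$\|K_jx'\|\le w_j\|O_jx'\|+\eta_j\|x'\|,\qquad u_j=w_jr_j+\eta_ju_{j-1}. \tag{5}$$

Fix a policy $\pi$ and propagate $K_hx$ under it. Let $n_j$ be the norm of the resulting signed density of $(o_h,\dots,a_j,o_j,s_j)$, and let $n_{h-1}=\|x\|$. For $j>h$, fix $(o_h,\dots,o_{j-1},a_j)$. Apply (5) with $x'$ equal to the corresponding signed density of $s_{j-1}$, tensored with $1_{a_j}$. Integrating over the fixed coordinates gives
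$$n_j\le w_j\|G_{h,j}K_hx\|_{h,j}+\eta_jn_{j-1}.$$
For $j=h$, this inequality is (5) itself.

Set $W_{h,j}=w_j\prod_{i>j}\eta_i$ and $\lambda_h=\prod_{i\ge h}\eta_i$. Since $n_H=\int\pi|G_{h,H}K_hx|$, unrolling the inequality gives the first claim. Unrolling the identity in (5) gives the second, with equality. ∎

### A.2 Penalized residuals

Set $W_{H+1,H}=1$, and set every other undefined $W_{h,j}$ or $\lambda_h$ to zero. Set $\mathrm{rate}_0=0$ and $\mathrm{rate}_{H+1}=\delta$. For $0\le h\le j\le H$, define
$$c_{h,j}=W_{h,j}+W_{h+1,j},\qquad\mu_h=\lambda_h+\lambda_{h+1},\qquad B_h=\mathrm{rate}_h+\mathrm{rate}_{h+1}.$$
By Lemma A.1 and $\delta\le\mathrm{rate}_H$,
$$\mu_h+\delta\sum_{j=h}^Hc_{h,j}A^{(j-h)/2}\le B_h,\qquad\sum_{h=0}^HB_h\le3\varrho. \tag{6}$$

Fix two models $\theta$ and $\bar\theta$. Bars denote objects of $\bar\theta$, and $\bar{\mathbb E}^\pi$ is expectation under $P_{\bar\theta}^\pi$. Let $z_h$ be the conditional density of $(o_h,s_h)$ given $(\tau_{h-1},a_h)$ in $\bar\theta$. As a function of $(\tau_{h-1},a_h)$, it does not depend on the policy. In either model, we assign a fixed arbitrary posterior to histories of zero density.

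For $h\ge1$ and $z\in\mathbb L_1(\mathcal O\times\mathcal S_h)$, define
$$e_h^\theta(z)=\inf_x\left\{\mu_h\|x\|+\sum_{j=h}^Hc_{h,j}\|G_{h,j}K_hx-\bar G_{h,j}z\|_{h,j}\right\}. \tag{7}$$
This quantity measures how well one signed input to $\theta$ can reproduce all the windows that $\bar\theta$ generates from $z$. At step $0$ there is no minimization. We set $z_0=1$ and
$$e_0^\theta(z_0)=\mu_0+\sum_{j=0}^Hc_{0,j}\|G_{0,j}1-\bar G_{0,j}1\|_{0,j}.$$

**Lemma A.2** (Residuals are small on the data). For $h\ge1$, $e_h^\theta$ is a seminorm with $e_h^\theta(z)\le B_h\|z\|/\delta$. For $h\ge0$ and every policy $\pi$,
$$\bar{\mathbb E}^\pi\{e_h^\theta(z_h)^2\}\le B_h^2\left\{1+16\delta^{-2}\,\mathrm{hel}^2\left(P_\theta^{\pi^{(h)}},P_{\bar\theta}^{\pi^{(h)}}\right)\right\}.$$

*Proof.*

1. The objective in (7) is a seminorm of $(x,z)$, so its infimum over $x$ is a seminorm of $z$. Taking $x=0$ and using (6) gives the first bound.

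2. Fix $X=(\tau_{h-1},a_h)$. Let $x$ be the posterior of $s_{h-1}$ in $\theta$, tensored with $1_{a_h}$, so that $\|x\|=1$. Then $f=G_{h,j}K_hx$ and $\bar f=\bar G_{h,j}z_h$ are the conditional densities of the window in the two models, without action probabilities. For $h=0$, take $f=G_{0,j}1$.

3. Let $\Delta(X)$ be the Hellinger distance between the two conditional laws of the remaining trajectory under uniform actions. For any policy $\pi'$ on the window, Cauchy-Schwarz, $\pi'\le1$, and data processing give
$$\int\pi'|f-\bar f|\le2\left\{\int\pi'\left(\sqrt f-\sqrt{\bar f}\right)^2\right\}^{1/2}\le2A^{(j-h)/2}\Delta(X).$$
Hence $e_h^\theta(z_h)\le B_h\max\{1,2\Delta(X)/\delta\}$ by (6).

4. For joint densities $P$ and $\bar P$ of $(X,Y)$,
$$\sqrt{\bar P_X}\left(\sqrt{P_{Y|X}}-\sqrt{\bar P_{Y|X}}\right)=\left(\sqrt P-\sqrt{\bar P}\right)+\left(\sqrt{\bar P_X}-\sqrt{P_X}\right)\sqrt{P_{Y|X}}.$$
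Each term on the right has $\mathbb L_2$ norm at most $\mathrm{hel}(P,\bar P)$. Applied to the trajectory laws under $\pi^{(h)}$, this bounds $\bar{\mathbb E}^\pi\{\Delta(X)^2\}$ by four times their squared Hellinger distance. Combine this bound with step 3. ∎

**Lemma A.3** (Residuals control trajectories). For every policy $\pi$,
$$\|P_\theta^\pi-P_{\bar\theta}^\pi\|\le\sum_{h=0}^H\bar{\mathbb E}^\pi\{e_h^\theta(z_h)\}.$$

*Proof.*

1. Fix $\zeta>0$. For $h\ge1$, let $x_h=x_h(\tau_{h-1},a_h)$ attain (7) at $z_h$ to within $\zeta$. Choosing the first such element of a countable dense subset of $\mathbb L_1$ makes it measurable. Put $y_h=K_hx_h$, and use the conventions $y_0=1$ and $\|x_0\|=1$. Define the residuals $R_{h,j}=G_{h,j}y_h-\bar G_{h,j}z_h$.

2. Define signed densities of the whole trajectory by
$$Q_h=P_{\bar\theta}^\pi(\tau_{h-1},a_h)\cdot(G_{h,H}y_h)\cdot\prod_{i>h}\pi(a_i\mid\tau_{i-1}),$$
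where the first factor is one for $h=0$. Then $Q_0=P_\theta^\pi$ and $\|Q_H-P_{\bar\theta}^\pi\|=\bar{\mathbb E}^\pi\|R_{H,H}\|_{H,H}$.

3. For $h<H$, let $\bar p=\int z_h(o_h,s)\,\mathrm ds$ and
$$v=\bar p\,x_{h+1}-y_h(o_h,\cdot)\otimes1_{a_{h+1}}.$$
By (4),
$$Q_{h+1}-Q_h=P_{\bar\theta}^\pi(\tau_{h-1},a_h)\cdot(G_{h+1,H}K_{h+1}v)\cdot\prod_{i>h}\pi(a_i\mid\tau_{i-1}).$$
Bayes' rule gives $\bar p\,z_{h+1}=\bar K_{h+1}\{z_h(o_h,\cdot)\otimes1_{a_{h+1}}\}$. Using (4) in both models, for $j>h$,
$$G_{h+1,j}K_{h+1}v=\bar p\,R_{h+1,j}-R_{h,j}(o_h,a_{h+1},\cdot).$$

4. Apply Lemma A.1 to $v$ for each fixed $(\tau_h,a_{h+1})$, and integrate. By (3) and $\|y_h\|\le\|x_h\|$,
$$\|Q_{h+1}-Q_h\|\le\bar{\mathbb E}^\pi\Big\{\lambda_{h+1}(\|x_{h+1}\|+\|x_h\|)+\sum_{j>h}W_{h+1,j}\big(\|R_{h+1,j}\|_{h+1,j}+\|R_{h,j}\|_{h,j}\big)\Big\}.$$

5. Sum over $h<H$ and add $\|Q_H-P_{\bar\theta}^\pi\|$. The total coefficient of $\|x_h\|$ is $\mu_h$, and that of $\|R_{h,j}\|_{h,j}$ is $c_{h,j}$. The sum is therefore at most $\sum_h\bar{\mathbb E}^\pi\{e_h^\theta(z_h)\}+H\zeta$. Let $\zeta\downarrow0$. ∎

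### A.3 Change of policy

The next lemma is a standard decoupling argument; compare Russo and Van Roy (2016) and Chen et al. (2023a).

**Lemma A.4** (Decoupling). Let $(e,Z)$ be a random pair, where $e$ takes finitely many values among seminorms on a space of dimension at most $d$, and $Z$ is a bounded vector in that space. Let $Z'$ be a copy of $Z$, independent of the pair. Then $\mathbb E\,e(Z)\le\{d\,\mathbb E\,e(Z')^2\}^{1/2}$.

*Proof.* Choose coordinates and restrict to the range of $\Sigma=\mathbb E(ZZ^\top)$. Given $e$ and $z$, the Hahn-Banach theorem provides $\ell$ with $\ell^\top z=e(z)$ and $|\ell^\top z'|\le e(z')$ for all $z'$. Hence
$$e(z)^2\le(z^\top\Sigma^{-1}z)(\ell^\top\Sigma\ell)\le(z^\top\Sigma^{-1}z)\,\mathbb E\{e(Z')^2\mid e\}.$$
Take square roots, then apply Cauchy-Schwarz and $\mathbb E(Z^\top\Sigma^{-1}Z)\le d$. ∎

**Lemma A.5** (Exploration inequality). Fix $\bar\theta\in\Theta$, and let $(\theta,\pi)$ have a finitely supported joint law with $\theta\in\Theta$. Independently, draw a copy $\tilde\pi$ of $\pi$, and draw $h\in\{0,\dots,H\}$ with probability proportional to $B_h$. Then
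$$\mathbb E\|P_\theta^\pi-P_{\bar\theta}^\pi\|\le\sqrt d\,\varrho\left\{21+6\delta^{-2}\,\mathbb E\,\mathrm{hel}^2\left(P_\theta^{\tilde\pi^{(h)}},P_{\bar\theta}^{\tilde\pi^{(h)}}\right)\right\}.$$

*Proof.* Let $I_h$ be the expected squared Hellinger distance in the display, conditional on $h$.

For $h\ge1$, the density $z_h$ is a mixture of the densities $\bar K_h(\cdot\mid s,a)$. By convexity, it is within $\delta$ of the subspace that Assumption 3 provides for $\bar\theta$. Choose a measurable $z_h'$ in that subspace with $\|z_h-z_h'\|\le2\delta$. By Lemma A.2, $|e_h^\theta(z_h)-e_h^\theta(z_h')|\le2B_h$.

Apply Lemma A.4 to $(e_h^\theta,z_h')$, with the history drawn from $P_{\bar\theta}^\pi$. Together with Lemma A.2, this gives
$$\mathbb E\,\bar{\mathbb E}^\pi\{e_h^\theta(z_h)\}\le2B_h+\sqrt d\left\{2B_h+B_h\left(1+4\sqrt{I_h}/\delta\right)\right\}\le\sqrt d\,B_h(7+2I_h/\delta^2).$$
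For $h=0$, the same bound follows directly from Lemma A.2. Sum over $h$, using Lemma A.3 and (6). ∎

### A.4 Algorithm 1

**Lemma A.6** (Online estimation; cf. Chen et al., 2022). If $\theta_0\in\Theta_N$, then
$$\mathbb E\sum_{n=1}^N\mathbb E_{\pi\sim p_n}\mathbb E_{\bar\theta\sim\nu_n}\mathrm{hel}^2(P_{\theta_0}^\pi,P_{\bar\theta}^\pi)\le2M.$$

*Proof.* Let
$$Z_n=|\Theta_N|^{-1}\sum_{\theta\in\Theta_N}\prod_{i\le n}\{P_\theta^{\pi_i}(\tau^i)/P_{\theta_0}^{\pi_i}(\tau^i)\}^{1/2}.$$
Then $Z_0=1$ and $Z_N\ge e^{-M}$. Since $1-t\le-\log t$, we have $\sum_n(1-Z_n/Z_{n-1})\le M$. Given the past, the expectation of $1-Z_n/Z_{n-1}$ is half of the $n$th term in the claim. ∎

*Proof of Theorem 1.*

1. We first show that the game in Algorithm 1 has value at most $42\sqrt d\,\varrho$. By the minimax theorem, it suffices to respond to an arbitrary prior on $\theta$. Let $q_n$ be that prior. Let $p_n$ be the law of $\pi_{\theta_1\theta_2}^{(h)}$, where $\theta_1,\theta_2$ are independent draws from the prior and $h$ is as in Lemma A.5.

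2. For independent draws $\theta,\theta'$ from the prior, $\pi=\pi_{\theta\theta'}$, and any $\bar\theta$,
$$D(\theta,\theta')\le\|P_\theta^\pi-P_{\bar\theta}^\pi\|+\|P_{\theta'}^\pi-P_{\bar\theta}^\pi\|.$$
Apply Lemma A.5 to each term and average over $\bar\theta\sim\nu_n$. The Hellinger terms have total coefficient $12\sqrt d\,\varrho/\delta^2=\Gamma$. This proves the bound on the value.

3. If $\theta_0\in\Theta_N$, evaluate the objective at $\theta_0$ and average over $n$. By Lemma A.6,
$$\mathbb E\,D(\hat\theta,\theta_0)\le42\sqrt d\,\varrho+2\Gamma M/N=66\sqrt d\,\varrho.$$

4. In general, replace $\theta_0$ by a point of $\Theta_N$ within distance $N^{-2}$. The law of the whole experiment changes by at most $N^{-1}$ in norm. Since $D\in[0,2]$, the risk changes by at most $N^{-1}+N^{-2}\le2\,\mathrm{rate}_H$. ∎

**Remark A.1** (Sensors that need several steps). Suppose (1) holds only with $\|O_hx\|$ replaced by $\|G_{h,j}K_hx\|_{h,j}$, where $j=\min(h+m-1,H)$. By (3) and (4), the proof of Lemma A.1 goes through, with each weight moved to a window at most $m-1$ steps longer. Assumption 1 is used nowhere else. Theorem 1 therefore holds with $\mathrm{rate}_h(A^{(m-1)/2}\delta_N)$ in place of $\mathrm{rate}_h(\delta_N)$.

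## B Proof of Theorem 2

Write $\phi_j(r,u)=u\,\omega_j(r/u)$. This function is concave, positively homogeneous, and nondecreasing in each argument. In particular, it is superadditive. It also satisfies $\min(r,u)\le\phi_j(r,u)\le u$.

### B.1 A lock that decays

Let $\ell$ be the first $j\in\{h,\dots,k\}$ with $r_j>u_j/16$, or $k$ if there is none. If $\ell<k$, then $u_{k-1}\le u_\ell\le\min(16r_\ell,u_{\ell-1})$. Hence in every case,
$$\min(r_\ell,u_{\ell-1})\ge\min(r_k,u_{k-1})/16. \tag{8}$$
For $h\le j<\ell$, define
$$t_j=\frac{r_j}{u_{j-1}},\qquad\rho_j=\omega_j(t_j)-t_j=\frac{u_j-r_j}{u_{j-1}},\qquad\alpha_j=\frac{2t_j}{\rho_j},\qquad v_j=\prod_{i=h}^j\rho_i.$$
Set $v_{h-1}=1$, $v_\ell=v_{\ell-1}$, and $\alpha_\ell=\min(1,r_\ell/u_{\ell-1})/2$.

For $j<\ell$, the ratios $r_j/u_j$ are at most $1/16$, and they grow by a factor of at least $\sqrt2$ per step. Their sum is therefore less than $0.22$. Since $\alpha_j\le(32/15)r_j/u_j$ and $v_j=u_j\prod_{i=h}^j(1-r_i/u_i)$, we obtain
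$$\sum_{h\le j<\ell}\alpha_j\le\frac12,\qquad\frac{u_j}2\le v_j\le u_j\quad(j<\ell),\qquad v_j\alpha_j\le2r_j\quad(j\le\ell). \tag{9}$$

There is one model for each code $a^*=(a_h^*,\dots,a_\ell^*)$. The states are *alive* and *dead*. Observations are signs, and they are uniform unless stated otherwise.

- Before step $h$, the state is alive.
- At a step $h\le j<\ell$, an alive state survives with probability $\rho_j$ if $a_j=a_j^*$. In all other cases the new state is dead. If the new state is alive, then $o_j$ has mean $\alpha_j$.
- At step $\ell$, the observation has mean $\alpha_\ell$ if $s_{\ell-1}$ is alive and $a_\ell=a_\ell^*$. From then on, the state is dead.

The reward is $1\{o_\ell=1\}$. Every kernel has rank at most two.

**Lemma B.1** (Moduli of the lock). Every model satisfies Assumption 1.

*Proof.* Outside the steps $h\le j<\ell$, the new state is constant. Hence $\|K_jx\|=\|O_jx\|$, which satisfies (1) for every modulus.

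For the remaining steps, drop the subscript $j$. We must show $\|Kx\|\le\phi(\|Ox\|,\|x\|)$. Let $c$ be the total mass of $x$, and let $\beta$ be its mass on $(\text{alive},a_j^*)$. Then
$$\|Kx\|=\rho|\beta|+|c-\rho\beta|,\qquad\|Ox\|=\max(|c|,\alpha\rho|\beta|),\qquad\|x\|\ge|\beta|+|c-\beta|.$$
If $\beta=0$, then $\|Kx\|=\|Ox\|$. Otherwise, rescale so that $\beta=1/2$. Then $\|Ox\|=\max(|c|,t)$ and $\|x\|\ge1-c$.

If $c\ge\rho/2$, then $\|Kx\|=c\le\|Ox\|$, and we are done. Otherwise $\|Kx\|=\rho-c$, and there are three cases.

1. If $0\le c<\rho/2$, then $\phi(t,1-c)\ge(1-c)\omega(t)\ge\rho-c$.
2. If $-t\le c<0$, then $\phi(t,1-c)\ge\omega(t)=\rho+t\ge\rho-c$.
3. If $c=-t-e$ with $e>0$, then $\phi(t+e,1+t+e)\ge\phi(t,1)+\phi(e,t+e)\ge\omega(t)+e=\rho-c$. ∎

### B.2 Information

Let $\mathbb P_{a^*}$ be the law of the learner's data and output under the code $a^*$. Let $\mathbb P_0$ be their law when all observations are independent uniform signs.

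**Lemma B.2** (The code is hidden). The average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_{a^*})$ over codes is at most $1/8$.

*Proof.* Fix a step $h\le j\le\ell$ within an episode. Given the states and actions, the likelihood ratio of $(o_h,\dots,o_{j-1})$ against uniform signs lies between $\prod_{h\le i<j}(1-\alpha_i)$ and $\prod_{h\le i<j}(1+\alpha_i)$. By (9), it lies in $[1/2,2]$. Conditioning on these observations therefore multiplies the probability of any state path by at most four.

Let $m_j$ be the conditional mean of $o_j$ given $(\tau_{j-1},a_j)$ under $a^*$. It follows that $0\le m_j\le1/2$ and
$$m_j\le4v_j\alpha_j\,1\{a_{h:j}=a_{h:j}^*\}\le8r_j\,1\{a_{h:j}=a_{h:j}^*\}.$$
The divergence of a uniform sign from a sign with mean $m_j$ is $-\tfrac12\log(1-m_j^2)\le\tfrac23m_j^2$. For fixed actions, the indicator averages to $A^{-(j-h+1)}$ over codes. Since $\mathbb P_0$ does not depend on the code, the chain rule bounds the average divergence by
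$$\frac{128}3N\sum_{j=h}^\ell r_j^2A^{-(j-h+1)}\le\frac18.\qquad∎$$

*Proof of Theorem 2.* Let $q_\pi(a^*)$ be the probability that $\pi$ plays $a^*$ when it is fed independent signs, with mean zero before step $h$ and mean $\alpha_j$ at steps $h\le j<\ell$. These means do not depend on the code, so $\sum_{a^*}q_\pi(a^*)=1$.

Under the code $a^*$, the expected reward of $\pi$ is $\{1+v_\ell\alpha_\ell q_\pi(a^*)\}/2$. Its suboptimality is thus $v_\ell\alpha_\ell\{1-q_\pi(a^*)\}/2$.

Let $\hat\pi$ be the learner's output. Under $\mathbb P_0$, the average of $\mathbb E\,q_{\hat\pi}(a^*)$ over codes is at most $1/2$. By Lemma B.2 and the inequalities of Pinsker and Jensen, the corresponding average under $\mathbb P_{a^*}$ is at most $3/4$. Hence some code has expected suboptimality at least $v_\ell\alpha_\ell/8$. By (9), this is at least $\min(r_\ell,u_{\ell-1})/32$. Conclude by (8). ∎

## C Proofs of propositions and corollaries

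### C.1 Examples

*Proof of Proposition 1.* Let $\|x\|=1$, $y=T_hx$, and $t=\|O_hx\|\le1$. Let $k_w$ be the centered Gaussian density with standard deviation $w$. The translation bound gives $\|y-y*k_w\|\le Lw$.

The Laplace density has Fourier transform $(1+\sigma^2\xi^2)^{-1}$, so $y*k_w=(O_hx)*(k_w-\sigma^2k_w'')$. Since $\|k_w''\|\le w^{-2}$,
$$\|y\|\le Lw+t(1+\sigma^2/w^2).$$
Take $w=\sigma t^{1/3}$, or let $w\downarrow0$ if $t=0$. ∎

*Proof of Proposition 2.*

1. Let $s_h$ list one potential next state for each action, drawn independently. The next action selects one entry, with location $z$. For $1<h<H$, the law of $(o_h,s_h)$ is then
$$J_h(\cdot\mid z)=E(\cdot\mid z)\otimes\bigotimes_aT_h(\cdot\mid z,a).$$
This representation has the same trajectory laws and has rank at most $S$. The map $z\mapsto J_h(\cdot\mid z)$ is $(A+1)L$-Lipschitz. The first kernel does not depend on its input, and the last has a constant new state, so both satisfy (1) for every modulus.

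2. An input $x$ induces a signed measure $x'$ on the locations, with $\|x'\|\le\|x\|$, $K_hx=J_hx'$, and $O_hx=Ex'$. Let $\mathcal F$ be the set of $(A+1)L$-Lipschitz functions from $[0,1]^p$ to $[-1,1]$. By duality and Lipschitz extension, $\|K_hx\|\le\sup_{f\in\mathcal F}\int f\,\mathrm dx'$.

3. By injectivity and the Hahn-Banach theorem, the functions $z\mapsto\int\psi(o)E(o\mid z)\,\mathrm do$ with $\psi$ bounded are dense in $C([0,1]^p)$. The set $\mathcal F$ is compact. Hence for each $\eta>0$ there is $\Lambda(\eta)\ge1$ such that every $f\in\mathcal F$ is uniformly within $\eta$ of such a function with $\|\psi\|_\infty\le\Lambda(\eta)$.

4. It follows that $\|K_hx\|\le\Lambda(\eta)\|O_hx\|+\eta\|x\|$ for every $\eta>0$. Take $\omega(t)=\min[1,\inf_\eta\{\eta+\Lambda(\eta)t\}]$. ∎

### C.2 Evaluating the recursion

*Proof of Corollary 1.* Monotonicity and homogeneity of $\phi_j$ give $\mathrm{rate}_h(c\delta)\le c\,\mathrm{rate}_h(\delta)$ for $c\ge1$. The upper bound then follows from Theorem 1.

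For the lower bound, apply Theorem 2 with $k=H$, $r_j=A^{(j-h+1)/2}\delta$, and $\delta=(400HN)^{-1/2}$. Then
$$\min(r_H,u_{H-1})=\mathrm{rate}_h(\delta)\ge\mathrm{rate}_h(N^{-1/2})/(20\sqrt H).$$
Maximize over $h$. ∎

The next two proofs share a bound. If $\omega_h=\omega$ for $h<H$, then for $t\in(0,1]$ and every integer $m\ge1$,
$$\mathrm{rate}(\delta)\le\max\{\omega(t)^m,\ A^{m/2}\delta/t\}. \tag{10}$$
Indeed, if (2) has at most $m$ steps, then $u_H\le r_H\le A^{m/2}\delta$. Otherwise, either $r_j\le tu_{j-1}$ at each of the first $m$ steps, which gives the first term, or $u_{j-1}<r_j/t$ at one of them, which gives the second.

*Proof of Corollary 2.* By Corollary 1, it suffices to study $\mathrm{rate}(\delta)$ at $\delta=N^{-1/2}<1$. For necessity we take $d=2$ and $M=\max(1,H\log A)$.

1. If $\omega(t)\le Ct$, then $\mathrm{rate}(\delta)\le C\sqrt A\,\delta$. Otherwise, concavity gives $\omega(t)/t\to\infty$ as $t\downarrow0$. Fix $H$ and start (2) at $h=1$. The ratios $t_j=r_j/u_{j-1}$ satisfy $t_{j+1}=\sqrt A\,t_j/\omega(t_j)$, so they all vanish as $\delta\downarrow0$. Thus $\mathrm{rate}_1(\delta)=A^{H/2}\delta$ for small $\delta$, and $A^{H/2}$ exceeds every polynomial in $H$.

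2. If $\omega(0)=0$, choose $t>0$ so that $\eta=\omega(t)$ is as small as desired. With $m=\lceil\log(1/\delta)/\log(1/\eta)\rceil$, (10) gives
$$\mathrm{rate}(\delta)\le(\sqrt A/t)\,\delta^{1-\log A/\{2\log(1/\eta)\}}.$$
If instead $\omega(0)>0$, then $\mathrm{rate}_1(\delta)\ge\min\{A^{H/2}\delta,\omega(0)^H\}$. For $H=\lceil c\log N\rceil$ with small $c>0$, this exceeds $N^{-1/2}$ by a positive power of $N$.

3. If $\omega(0)<1$, choose $t>0$ with $\omega(t)<1$, and take $m=\lceil\log_A(1/\delta)\rceil$ in (10). Both terms are at most a constant times a positive power of $\delta$. If $\omega(0)=1$, then $\mathrm{rate}_1(\delta)=1$ at $H=\lceil\log_AN\rceil$. ∎

*Proof of Corollary 3.*

1. For the upper bound, let $m=\lceil\log_b\log N\rceil$ and $r=A^{gm/2}\delta_N$. If (2) has at most $gm$ steps, its output is at most $r$. Otherwise, its first $gm$ steps include $m$ Hölder steps. Each replaces $u/(Cr)$ by at most $\{u/(Cr)\}^{1/b}$, while the other steps leave $u$ unchanged. Since $1/(Cr)\le N$,
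$$\mathrm{rate}(\delta_N)\le Cr\,N^{b^{-m}}\le eCr\le eCA^{g/2}(\log N)^{\gamma/2}\delta_N.$$
Apply Theorem 1.

2. For the lower bound, we may take $C=1$, since this shrinks the class. Let $m=\lfloor\log_b\log N\rfloor$. Apply Theorem 2 with $h=1$, $k=gm$, and
$$r_j=r\,(2A)^{-(k-j)/2},\qquad r=A^{k/2}/\sqrt{800N}.$$
Its conditions hold, and the class has at most $A^k\le(\log N)^\gamma$ models. Since $A^k\ge A^{-g}(\log N)^\gamma$, it remains to show $u_{k-1}\ge cr$.

3. Define $\tilde u_0=1$ and $\tilde u_i=r_{gi}^\kappa\tilde u_{i-1}^{1-\kappa}$. The sequence $(u_{gi})$ equals $(\tilde u_i)$ until the first $i$ with $r_{gi}>\tilde u_{i-1}$, and it keeps its previous value from then on. Hence $u_{k-1}=\tilde u_i$ for some $0\le i<m$.

4. For large $N$, we have $r\le N^{-1/4}$, which settles the case $i=0$. For $i\ge1$, put $B=(2A)^{g/2}$. Then
$$\log\tilde u_i=\kappa\sum_{l=0}^{i-1}b^{-l}(\log r_{gi}-l\log B)\ge(1-b^{-i})\log r_{gi}-\kappa^{-1}\log B.$$
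Since $r_{gi}=rB^{-(m-i)}\le N^{-1/4}$ and $b^{-m}\log N\ge1$,
$$\log(\tilde u_i/r)\ge b^{m-i}/4-(m-i+\kappa^{-1})\log B.$$
The right side is bounded below uniformly in $m-i\ge0$. ∎

*Proof of Corollary 4.* Let $\delta=N^{-1/2}$ and $\Lambda=\log(1/\delta)$. For the upper bound, take $t=\exp\{-\Lambda/(\log\Lambda)^2\}$ and $m=\lceil\Lambda/\log\{1/\omega(t)\}\rceil$ in (10).

For the lower bound, start (2) at $h=1$ and take $m=\lfloor\Lambda/\log\{\sqrt A/\omega(\delta)\}\rfloor$, which is at most $H$ for large $N$. Since $r_j/u_{j-1}\ge\delta$, we have $u_{m-1}\ge\omega(\delta)^m\ge r_m$. Since $u_j\ge\min(r_j,u_{j-1})$, it follows that $u_H\ge r_m=A^{m/2}\delta$.

In both cases $m=\{1+o(1)\}\Lambda/(q\log\Lambda)$. Moreover, $\log(1/t)=o(\Lambda/\log\Lambda)$. Substitute $\Lambda=(\log N)/2$. ∎

*Proof of Corollary 5.* A model has $O\{H(S^2A+Sp)\}$ parameters in $[0,1]$. By coupling, changing each by at most $\eta$ moves the model by $O\{H(S+L\sqrt p)\eta\}$ in $D$. Choose one model from each nonempty cell of a fine grid. Then Assumption 2 holds with $M=O\{HS^2\log(2NHS)\}$.

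By Proposition 2, Assumptions 1 and 3 hold with $\omega(0)=0$ and $d=S$. Theorem 1 and step 2 in the proof of Corollary 2 give
$$\mathbb E\,D(\hat\theta,\theta_0)=O\{H\sqrt S\,(M/N)^{(1-\xi')/2}\}$$
for every $\xi'\in(0,1)$. Take $\xi'$ small and solve for $N$. ∎
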